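# Root-N inference for sharp bounds on local average treatment effects when the engagement–response curve is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial of a mobile intervention, the exclusion restriction is rarely credible, so the effect of assignment at a given level of engagement is only partially identified. Spieker, Greevy, Nelson and Mayberry assume that this effect grows with engagement. They prove a $\sqrt N$ limit theorem for its estimator once the analyst has specified a sensitivity parameter and the entire shape of the effect curve. We remove the need for both specifications. Our target is the sharp bound over all monotone curves compatible with the full distribution of the data, and our estimator is a linear program. Suppose that the control outcome has a bounded density and that the treated-arm regression has smoothness $\beta$. Under regularity conditions, the bounds can be estimated at rate $\sqrt N$ if and only if $\beta\ge1/2$. Above this threshold we derive the limit distribution, without assuming that the extremal curve is unique. We also find the minimax rate, up to a logarithmic factor, for rougher regressions and for control outcomes without a density. Finally, we give a confidence band for the whole curve that is valid in finite samples without smoothness.

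## 1 Introduction

Trials of text message interventions often record engagement, for example the proportion of messages that a subject answers. Investigators then ask for the average effect $\Delta(a)$ of assignment among subjects who would engage at level $a$. A message can help even if it goes unanswered, so the exclusion restriction of classical instrumental variable analysis [2] is not available.

Spieker et al. [1] replace it by the *$\gamma$-principle*. This states that $\Delta(a)=\Delta(1)\{\gamma+(1-\gamma)h(a)\}$ for some $\gamma\in[0,1]$ and some monotone $h$ with $h(0)=0$ and $h(1)=1$. Their main theorem says that, for specified $\gamma$ and $h$, a rescaled intention-to-treat (ITT) estimator is $\sqrt N$-consistent and asymptotically normal. Varying $\gamma$ then gives bounds.

Two difficulties remain. First, $h$ is not identified, and the bounds can fail when it is misspecified. Second, the bounds use the outcomes only through the ITT effect, so they can contain values that the outcome distributions rule out (Section 6). Resolving both leads to an optimization problem over curves, with infinitely many nonsmooth constraints that involve an unknown regression function.

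We extend the limit theorem of [1] to the value of this problem. Let $\beta\in(0,1]$ be the smoothness of the regression of outcome on engagement among the treated. Let $\alpha\in[0,1]$ be the Hölder exponent of the distribution function of the control outcome, so that $\alpha=1$ means a bounded density and $\alpha=0$ means no restriction. Theorem 1 shows that the sharp bounds can be estimated at the rate

$$\rho_N=\max\left\{N^{-1/2},\;N^{-(1+\alpha)\beta/(2\beta+1)}\right\},$$

and it gives the $\sqrt N$ limit distribution when $\alpha\beta>1/2$. Theorem 2 shows that this rate is optimal, exactly when $\alpha\beta\ge1/2$ and up to a logarithmic factor otherwise. To our knowledge, these are the first rate and limit results for such bounds.

The description of the identified set that we start from is not new. It follows from Strassen's theorem [3], as observed for data combination problems by D'Haultfœuille, Gaillac and Maurel [4]. Our contribution is the sampling theory.

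Section 2 sets out notation and assumptions, and Section 3 describes the bounds. Section 4 treats estimation and inference. Section 5 proves the lower bound, Section 6 works through an example, and Section 7 discusses limitations and related work.

## 2 Definitions and assumptions

### 2.1 Notation

Let $Z$ be the randomized assignment and $Y^1,Y^0$ the potential outcomes, assumed integrable. Controls cannot engage, so principal strata are indexed by engagement under treatment, which we write as $A\in[0,1]$.

We condition on the assignments. The data are then $N_1$ independent draws from the law $P_1$ of $(A,Y^1)$ and $N_0$ independent draws from the law $P_0$ of $Y^0$. We take $N=N_0+N_1$ and $N_1/N\to p\in(0,1)$. The empirical laws are $\mathbb P_1$ and $\mathbb P_0$, and $P_1f$ denotes the integral of $f$ under $P_1$. Put

$$\Delta(a)=E[Y^1-Y^0\mid A=a],\quad \delta=E[Y^1-Y^0],\quad m(a)=E[Y^1\mid A=a],\quad \varepsilon=Y^1-m(A).$$

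Thus $\delta$ is the ITT effect. We write $\hat\delta$ for the difference in sample means.

The analyst chooses a range $0\le\gamma_1\le\gamma_2\le1$, which may be all of $[0,1]$. The curves allowed by the $\gamma$-principle, with $h$ unrestricted, form the convex cone

$$\mathcal C=\{d:[0,1]\to[0,\infty)\ \text{nondecreasing}:\ \gamma_1d(1)\le d(0)\le\gamma_2d(1)\}.$$

If benefit means a lower outcome, we replace $Y$ by $-Y$.

The analyst also chooses a finite set $\mathcal A$ of engagement levels that contains $0$ and $1$. We study contrasts

$$\ell(d)=\sum_{a\in\mathcal A}\lambda_ad(a),\qquad \sum_a|\lambda_a|\le1 .$$

The choices $\pm d(a)$ give upper and lower bounds on $\Delta(a)$. The choices $\pm\{d(1)-d(0)\}/2$ give bounds on the heterogeneity measure of [1].

### 2.2 Assumptions

Call $X$ *$\sigma$-sub-Gaussian* if $Ee^{\lambda(X-EX)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The constants $\eta,\sigma,M,\kappa,H,K$ below are positive.

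1. **Randomization.** Subjects are independent and identically distributed, consistency holds, there is no interference, and $Z$ is independent of $(A,Y^0,Y^1)$.
2. **The $\gamma$-principle.** $\Delta\in\mathcal C$.
3. **Instrument strength.** $\gamma_1+(1-\gamma_1)P(A=1)\ge\eta$.
4. **Tails.** $Y^0$ is $\sigma$-sub-Gaussian, and so is $\varepsilon$ given $A$.
5. **Residual variation.** $|m|\le M$ and $\delta\le M$. For every $t$ in $I=[\inf m-\delta/\eta,\ \sup m]$,
$$E|Y^0-t|-E\big|E[Y^0\mid A]-t\big|\ge\kappa .$$
6. **Smoothness.** $|m(s')-m(s)|\le H\,P(s<A<s')^\beta$ whenever $s<s'$ and $[s,s']$ does not meet $\mathcal A$.
7. **Spread of the control outcome.** $P(|Y^0-t|\le x)\le Kx^\alpha$ for all $t$ and all $x>0$.

Assumptions 1 and 2 are the causal assumptions of [1]. Assumption 3 says that their denominator $\gamma+(1-\gamma)Eh(A)$ is bounded away from zero over all admissible $(\gamma,h)$. It holds if $\gamma_1>0$ or if some subjects engage fully.

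Assumption 5 says that engagement does not determine the control outcome. When $m$ is bounded, it holds for some $\kappa$ if the law of $Y^0$ given $A$ has mass on both sides of each point of $I$, as it does with normal errors. Assumption 6 holds if $m$ is $\beta$-Hölder and $A$ has a density component bounded below. It allows jumps on $\mathcal A$, so it also covers finitely supported engagement.

We assume nothing about the smoothness of $\Delta$. Let $\mathcal P$ be the class of laws that satisfy Assumptions 1–7 with given constants. Except in Theorem 1(b) and its proof, the symbols $O_P$ and $o_P$ and the phrase "with high probability" (meaning probability tending to one) are uniform over $\mathcal P$.

## 3 Bounding local average treatment effects

Let $\Psi$ be the set of convex 1-Lipschitz functions on $\mathbb R$ with $\psi(0)=0$. Additive constants cancel in every comparison below, so we ignore this normalization when convenient.

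Each $\psi\in\Psi$ is a mixture of the functions $|x-t|-|t|$ over $t\in[-\infty,\infty]$, where $t=\pm\infty$ gives $\mp x$. The mixing distribution function is $(1+\psi'_+)/2$. We may therefore define

$$v(d)=\sup_{\psi\in\Psi}\{P_1\psi(m-d)-P_0\psi\}=\sup_{t\in\mathbb R}\{E|m(A)-d(A)-t|-E|Y^0-t|\}.$$

The function $v$ is convex and is 1-Lipschitz in $L^1(P_1)$. It vanishes exactly when $m(A)-d(A)$ is dominated by $Y^0$ in the convex order. For $d\in\mathcal C$, linear test functions and Assumption 3 give

$$v(d)\ge|P_1d-\delta|,\qquad P_1d\ge\eta\,d(1).\tag{1}$$

**Proposition 1** (compare [4, Remark 2.1]). *Under Assumptions 1 and 2, the sharp identified set for $\Delta$ is $\mathcal D=\{d\in\mathcal C:v(d)=0\}$.*

*Proof.* Since $m(A)-\Delta(A)=E[Y^0\mid A]$, Jensen's inequality gives $v(\Delta)=0$.

Conversely, let $d\in\mathcal D$. By Strassen's theorem, convex domination implies that some Markov kernel with mean $x$ at each $x$ carries the law of $m(A)-d(A)$ to $P_0$. Draw $(A,Y^1)$ from $P_1$, and then draw $Y^0$ from this kernel at $x=m(A)-d(A)$. This population has the given observed law and has $\Delta=d$. ∎

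By (1), the curves in $\mathcal D$ are bounded by $\delta/\eta$. By Helly's selection theorem, the sharp upper bound

$$U=\max_{d\in\mathcal D}\ell(d)$$

is attained. This is our estimand. The next lemma, which uses Robinson's argument for convex inequalities [5], shows that a nearly compatible curve is close to a compatible one.

**Lemma 1.** *Let $\Gamma_0=(1+2M/\kappa)/\eta$. For every $d\in\mathcal C$ there is $d^\circ\in\mathcal D$ with $\|d-d^\circ\|_\infty\le\Gamma_0v(d)$.*

*Proof.* Write $v=v(d)$. Let $d'=(\delta/P_1d)\,d$, or $d'=\Delta$ if $d=0$. By (1), $P_1|d'-d|\le v$ and $\|d'-d\|_\infty\le v/\eta$. In particular, $v(d')\le2v$.

Put $\theta=2v/(2v+\kappa)$ and $d^\circ=(1-\theta)d'+\theta\Delta$. For $t\in I$, convexity and Assumption 5 give

$$E|m-d^\circ-t|-E|Y^0-t|\le2v(1-\theta)-\theta\kappa=0 .$$

The variable $m(A)-d^\circ(A)$ takes values in $I$ and has mean $EY^0$. For $t\notin I$ we therefore have $E|m-d^\circ-t|=|EY^0-t|\le E|Y^0-t|$. Hence $d^\circ\in\mathcal D$. Finally, $\|d^\circ-d'\|_\infty\le\theta\delta/\eta\le2Mv/(\kappa\eta)$. ∎

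## 4 Estimation and inference

### 4.1 The estimator

Given an integer $k$, partition $[0,1]$ into *blocks* as follows.

- Each point of $\mathcal A$ is a block.
- Scan each component of $[0,1]\setminus\mathcal A$ from left to right. Close a block, including its right endpoint, as soon as it contains at least $k$ treated subjects.
- Merge the final stretch of a component with the preceding block of that component, if there is one.

A block with fewer than $k$ subjects is *short*. A short block is a point of $\mathcal A$ or a whole component, so there are at most $2|\mathcal A|$ of them. Let $n_j$ be the number of subjects in block $j$.

For a treated subject, a bar denotes the average over that subject's block. Thus $\bar Y=\bar m+\bar\varepsilon$. Define

$$\hat v(d)=\sup_{\psi\in\Psi}\{\mathbb P_1\psi(\bar Y-\bar d)-\mathbb P_0\psi\},\qquad \hat{\mathcal D}(\tau)=\{d\in\mathcal C:\hat v(d)\le\tau\},$$

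$$\hat U=\sup\{\ell(d):d\in\hat{\mathcal D}(N^{-2/3})\}.$$

Set $\hat U=0$ if this set is empty or unbounded.

The estimator is a linear program in the block averages of $d$ and its values on $\mathcal A$. Indeed, $\mathbb P_0|Y-t|$ is affine between control outcomes, while $\mathbb P_1|\bar Y-\bar d-t|$ is convex in $t$. It therefore suffices to impose the constraint at the control outcomes and at $t=\pm\infty$.

In asymptotic statements we assume $N^c\le k=o(N)$ for some $c>0$, and we put

$$\rho_{N,k}=N^{-1/2}+k^{-(1+\alpha)/2}+(k/N)^{(1+\alpha)\beta}.$$

### 4.2 Preliminary results

For $\psi\in\Psi$ and $b>0$, let $\psi_b(x)=E\psi(x+bW)$, where $W$ has density $e^{-|w|}/2$. Then $\psi_b$ is convex, 1-Lipschitz and continuously differentiable. The following lemma lets us transfer an error of size $b$ in the regression to the control arm, where it costs only $Kb^{1+\alpha}$.

**Lemma 2.**

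(a) *$0\le\psi_b-\psi\le b$, and under Assumption 7, $P_0(\psi_b-\psi)\le Kb^{1+\alpha}$.*

(b) *If $|u|\le b$, then $\psi(x+u)\le\psi_b(x)+\psi_b'(x)u$ for all $x$.*

(c) *If $\xi$ is centered and $(b/2)$-sub-Gaussian, then $E\psi(x+\xi)\le\psi_b(x)$ for all $x$.*

*Proof.* The claims are trivial for linear $\psi$. By the mixture representation, it suffices to treat $\psi(x)=|x-t|$, for which $\psi_b(x)=|x-t|+be^{-|x-t|/b}$. Part (a) follows from

$$Ee^{-|Y^0-t|/b}=\int_0^\infty e^{-s}P(|Y^0-t|\le bs)\,ds\le Kb^\alpha .$$

For (b) and (c) we may take $t=0$, $b=1$ and $x\ge0$. The right side of (b) equals $x+u+e^{-x}(1-u)$, which is at least $x+u$. Its sum with $x+u$ is at least $2(x+e^{-x}-1)\ge0$. This proves (b).

For (c), the inequality $y_+\le e^{y-1}$ gives

$$E|x+\xi|-x=2E(-\xi-x)_+\le2e^{-7/8}e^{-x}\le e^{-x}.\qquad∎$$

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent and $\sigma$-sub-Gaussian. Let $\bar X_i$ be the average over the group containing $i$ in a fixed partition of the indices. For either sign, put*

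$$T=\sup_{\psi\in\Psi}\ \pm\frac1n\sum_i\{\psi(\bar X_i)-E\psi(\bar X_i)\}.$$

*Then $P\{T>(3+2\sqrt x)\sigma/\sqrt n\}\le e^{-x}$ for all $x>0$.*

*Proof.* Let group $j$ have share $q_j$ and average $V_j$, and let $V_j'$ be an independent copy of $V_j$. The function $f_j(t)=q_j(|V_j-t|-|V_j'-t|)$ is monotone, with total variation $c_j=2q_j|V_j-V_j'|$. Symmetrization gives

$$ET\le\sqrt{\pi/2}\;E\sup_t\sum_jg_jf_j(t),$$

where the $g_j$ are independent standard normal variables.

Let $s(t)=\sum_jc_j|f_j(t)-f_j(-\infty)|$. Then $\sum_j\{f_j(t)-f_j(t')\}^2\le|s(t)-s(t')|$. Conditionally on the $V_j$ and $V_j'$, the Sudakov–Fernique inequality compares the Gaussian process with Brownian motion on $[0,\sum_jc_j^2]$. It gives

$$ET\le E\Big(\sum_jc_j^2\Big)^{1/2}\le\sqrt8\,\sigma/\sqrt n .$$

For the tail we use the martingale argument of Kontorovich [6]. The variable $T$ is $(1/n)$-Lipschitz in each $X_i$. By symmetrization, each increment of its Doob martingale has conditional moment generating function at most

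$$E\cosh\{\lambda(X_i-X_i')/n\}\le e^{\lambda^2\sigma^2/n^2}.$$

Chernoff's bound gives $P(T-ET>2\sigma\sqrt{x/n})\le e^{-x}$. ∎

The analysis, but not the estimator, uses the constants

$$B=2(M+1)/\eta,\qquad \Gamma=2\{1+8(M+1)/\kappa\}/\eta>\Gamma_0 .$$

Let $\mathcal C_B=\{d\in\mathcal C:d(1)\le B\}$. Let $\mathcal S$ be the convex set of curves in $\mathcal C_B$ that are constant on every block containing a subject. Replacing $d\in\mathcal C_B$ by its average on each such block preserves monotonicity and the values on $\mathcal A$. It therefore produces a member of $\mathcal S$ with the same values of $\ell$ and $\hat v$.

We use three standard facts about empirical processes [7, Sections 2.5–2.7 and 2.14].

- Uniformly bounded monotone functions have $L^2$ bracketing entropy $O(1/\epsilon)$, uniformly in the underlying law.
- The same is true of $\Psi$ on a bounded interval, and hence of $\{\psi(m-d):\psi\in\Psi,\ d\in\mathcal C_B\}$. This class is Donsker, and the supremum of $|\mathbb P_1-P_1|$ over it is $O_P(N^{-1/2})$.
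- Under Assumption 4, $\Psi$ is $P_0$-Donsker.

**Lemma 4.** *Let $\omega=2H(8k/N_1)^\beta$. With high probability, $m$ varies by at most $\omega$ on every block, and*

$$\mathbb P_1\psi(m-d)\le\mathbb P_1\psi_\omega(\bar m-\bar d)\qquad\text{for all }d\in\mathcal S,\ \psi\in\Psi.\tag{2}$$

*Moreover, $\mathbb P_1|\bar d-d|\le4Bk/N_1$ for all $d\in\mathcal C_B$, and $\mathbb P_1|\bar\varepsilon|=o_P(1)$.*

*Proof.* Represent the engagement values as quantile transforms of uniform variables. Divide the uniform scale into $\lfloor N_1/(2k)\rfloor$ equal cells. By Chernoff's bound, every cell contains at least $k$ points, except with probability at most $N_1e^{-k/4}$. On that event, every engagement interval with fewer than $k$ subjects has probability at most $8k/N_1$.

Each block contains a point $y$ such that fewer than $k$ of its subjects lie strictly on either side of $y$. Assumption 6 now bounds the variation of $m$ on the block by $\omega$.

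To obtain (2), apply Lemma 2(b) with $x=\bar m-\bar d$ and $u=(m-d)-(\bar m-\bar d)$. The linear term sums to zero within each block.

Within a block, $\sum_i|d(A_i)-\bar d|\le2\sum_i|d(A_i)-d(y)|$, which is at most $4k$ times the variation of $d$ on the block. These variations sum to at most $B$. Finally, the conditional mean of $\mathbb P_1|\bar\varepsilon|$ is at most $\sigma\sum_j\sqrt{n_j}/N_1\le\sigma(1/k+2|\mathcal A|/N_1)^{1/2}$. ∎

The next two lemmas show that compatible curves nearly satisfy the sample constraint, and that curves satisfying it cannot exceed the sharp bound by much. With $b=2\sigma/\sqrt k$, define

$$\tau_k(x)=\sup_t\mathbb P_0\big(be^{-|Y-t|/b}\big)+\frac{\sigma}{N_1}\sum_{j\text{ short}}\sqrt{n_j}+(3+2\sqrt x)\,\sigma\Big(\frac2{\sqrt{N_1}}+\frac1{\sqrt{N_0}}\Big).\tag{3}$$

**Lemma 5.** *Under Assumptions 1 and 4, every fixed $d\in\mathcal D$ satisfies $P\{\hat v(d)>\tau_k(x)\}\le3e^{-x}$, for all sample sizes and all $k$. Over $\mathcal P$, $\tau_k(x)=O_P(\rho_{N,k}+\sqrt{x/N})$.*

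*Proof.* Put $r=m-d$. Since $r(A)$ is dominated by $Y^0$ in the convex order, it is $\sigma$-sub-Gaussian. Let $e_z=(3+2\sqrt x)\sigma/\sqrt{N_z}$, and let $S$ be the second term in (3).

Apply Lemma 3 three times: to $r+\varepsilon$ given the engagement values, to $r(A)$, and to $Y^0$. Outside an event of probability $3e^{-x}$, the following holds for all $\psi\in\Psi$:

$$\begin{aligned}
\mathbb P_1\psi(\bar r+\bar\varepsilon)&\le E[\mathbb P_1\psi(\bar r+\bar\varepsilon)\mid A_1,\dots,A_{N_1}]+e_1\\
&\le\mathbb P_1\psi_b(r)+S+e_1\\
&\le P_1\psi_b(r)+S+2e_1\\
&\le P_0\psi_b+S+2e_1\\
&\le\mathbb P_0\psi_b+S+2e_1+e_0 .
\end{aligned}$$

The second line uses Lemma 2(c) on blocks that are not short, the Lipschitz bound on short blocks, and then Jensen's inequality within blocks. The fourth line uses $v(d)=0$. By the mixture representation, $\mathbb P_0(\psi_b-\psi)$ is at most the first term in (3). This proves the first claim.

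The first term in (3) is at most $Kb^{1+\alpha}+2\sup_\Psi|(\mathbb P_0-P_0)\psi|$, and $S=O(N^{-1/2})$. Lemma 3 now gives the second claim. ∎

**Lemma 6.** $\ \sup_{d\in\mathcal C_B}\{\ell(d)-\Gamma_0\hat v(d)\}\le U+O_P(\rho_{N,k})$.

*Proof.* Condition on the engagement values and the control arm. For $u\in\mathbb R^{N_1}$, let

$$V(u)=\sup_{d\in\mathcal S}\Big[\ell(d)-\Gamma_0\sup_{\psi\in\Psi}\{\mathbb P_1\psi(\bar m-\bar d+\bar u)-\mathbb P_0\psi\}\Big].$$

The quantity to be bounded is $V(\varepsilon)$. The bracket is jointly concave in $(d,u)$, so $V$ is concave. It is also $(\Gamma_0/N_1)$-Lipschitz in each coordinate. A supergradient $g$ at zero therefore satisfies $|g_i|\le\Gamma_0/N_1$, and

$$V(\varepsilon)\le V(0)+\sum_ig_i\varepsilon_i=V(0)+O_P(N^{-1/2}).$$

By (2), Lemma 2(a) and the empirical process bounds, uniformly over $d\in\mathcal S$ and $\psi\in\Psi$,

$$P_1\psi(m-d)-P_0\psi\le\mathbb P_1\psi_\omega(\bar m-\bar d)-\mathbb P_0\psi_\omega+K\omega^{1+\alpha}+O_P(N^{-1/2}).$$

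Hence $V(0)\le\sup_{d\in\mathcal C}\{\ell(d)-\Gamma_0v(d)\}+O_P(\rho_{N,k})$. By Lemma 1, this supremum is $U$. ∎

Our last lemma replaces the constraint by a penalty. Let

$$\tilde U=\max_{d\in\mathcal C_B}\{\ell(d)-\Gamma\hat v(d)\}.$$

**Lemma 7.** *With high probability, $\hat{\mathcal D}(1/2)\subset\mathcal C_B$, and either $\hat\delta<0$ or $0\le\hat U-\tilde U\le\Gamma N^{-2/3}$.*

*Proof.* Let $\hat\eta=\gamma_1+(1-\gamma_1)\mathbb P_1(A=1)$. With high probability,

$$\hat\eta\ge\eta/2,\qquad \hat\delta\le M+1/2,\qquad \hat\delta/\hat\eta\le\delta/\eta+\kappa/8 .$$

The sample form of (1) then gives the inclusion. Now suppose $\hat\delta\ge0$.

Rescale $\Delta$ to a curve $\Delta^\dagger$ with $\mathbb P_1\Delta^\dagger=\hat\delta$. If $\Delta=0$, take any member of $\mathcal C$ with that sample mean. In both cases $\mathbb P_1|\Delta^\dagger-\Delta|=o_P(1)$.

Let $I'$ be $I$ enlarged by $\kappa/4$ on each side. The gap in Assumption 5 is 2-Lipschitz in $t$, so it is at least $\kappa/2$ on $I'$. Jensen's inequality within blocks and Lemmas 3 and 4 show that, with high probability,

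$$\mathbb P_0|Y-t|-\mathbb P_1|\bar Y-\bar\Delta^\dagger-t|\ge\kappa/4\qquad(t\in I').$$

Repeat the construction of Lemma 1 in the sample, with $\Delta^\dagger$ in place of $\Delta$. For each $d\in\mathcal C_B$ it gives $d^\circ\in\mathcal C$ such that $\|d-d^\circ\|_\infty\le\Gamma\hat v(d)$, $\mathbb P_1d^\circ=\hat\delta$, and the sample constraint holds with zero tolerance on $I'$.

The distance from $\bar Y-\bar d^\circ$ to $I'$ is at most $(|\bar\varepsilon|-\kappa/8)_+$. Outside $I'$, the constraint is therefore violated by at most $2\mathbb P_1(|\bar\varepsilon|-\kappa/8)_+$. For some constants $C,c'>0$, the conditional mean of this quantity is at most

$$CN_1^{-1}\sum_jn_je^{-c'n_j}=O(1/N).$$

With high probability, every such $d^\circ$ thus lies in $\hat{\mathcal D}(N^{-2/3})$, and so $\tilde U\le\hat U$. The other inequality follows from the inclusion. ∎

### 4.3 Rate of convergence and limit distribution

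On $\mathcal C_B\times\Gamma\Psi$, define the Lagrangian

$$\Lambda(d,\psi)=\ell(d)-P_1\psi(m-d)+P_0\psi .$$

The extremal curves and the Lagrange multipliers are

$$\mathcal D^*=\{d\in\mathcal D:\ell(d)=U\},\qquad \Psi^*=\Big\{\psi\in\Gamma\Psi:\sup_{d\in\mathcal C_B}\Lambda(d,\psi)=U\Big\}.$$

For $(d,\psi)\in\mathcal D^*\times\Psi^*$, put $f_{d,\psi}=\psi(m-d)+\psi'(m-d)\,\varepsilon$. We show below that the derivative exists almost surely when $\alpha>0$. Let $G$ be the centered Gaussian process on $\mathcal D^*\times\Psi^*$ with

$$\operatorname{Cov}\{G(d,\psi),G(e,\varphi)\}=\frac{\operatorname{Cov}_{P_1}(f_{d,\psi},f_{e,\varphi})}{p}+\frac{\operatorname{Cov}_{P_0}(\psi,\varphi)}{1-p}.$$

**Theorem 1.** *Suppose that Assumptions 1–7 hold.*

(a) *If $k\asymp N^{2\beta/(2\beta+1)}$, then $\hat U-U=O_P(\rho_N)$ uniformly over $\mathcal P$. In particular, $\hat U$ is uniformly $\sqrt N$-consistent when $\alpha\beta\ge1/2$.*

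(b) *Fix a law with $\delta>0$ and $\alpha\beta>1/2$. Choose $k$ so that*

$$(\log N/k)^{(1+\alpha)/2}+(k/N)^{(1+\alpha)\beta}=o(N^{-1/2}).\tag{4}$$

*Then*

$$\sqrt N(\hat U-U)\longrightarrow_d\ \max_{d\in\mathcal D^*}\ \min_{\psi\in\Psi^*}G(d,\psi).$$

The choice of $k$ in (a) satisfies (4) when $\alpha\beta>1/2$. When $\alpha=1$, the single choice $k\asymp\sqrt N\log^2N$ satisfies (4) for every $\beta>1/2$.

*Proof of (a).* Lemma 6 gives $\tilde U\le U+O_P(\rho_N)$. For $d\in\mathcal D^*$, Lemma 5 gives $\tilde U\ge U-\Gamma\hat v(d)=U-O_P(\rho_N)$. If $\hat\delta\ge0$, Lemma 7 completes the argument.

If $\hat\delta<0$, then (1) and its sample form give $|U|\le|\hat\delta-\delta|/\eta$ and $|\hat U|\le N^{-2/3}/\hat\eta$. Both bounds are $O_P(N^{-1/2})$. ∎

*Proof of (b).* By Lemma 7 we may work with $\tilde U$.

**Step 1: saddle points.** Give $\mathcal C_B$ the semimetric $|\ell(d-e)|+\|d-e\|_{L^2(P_1)}$, and give $\Gamma\Psi$ a metric for locally uniform convergence. Both spaces are compact, by the theorems of Helly and Arzelà–Ascoli. The function $\Lambda$ is continuous, concave in $d$ and affine in $\psi$.

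We have $\min_\psi\Lambda(d,\psi)=\ell(d)-\Gamma v(d)$. Since $\Gamma>\Gamma_0$, Lemma 1 shows that this has maximum $U$, attained exactly on $\mathcal D^*$. By Sion's minimax theorem [8], $\Psi^*$ is the nonempty set of minimizers of $\sup_d\Lambda(d,\cdot)$. Both $\mathcal D^*$ and $\Psi^*$ are convex and compact. On their product $\Lambda=U$, which means that

$$P_1\psi(m-d)=P_0\psi.\tag{5}$$

Suppose that $\psi\in\Psi^*$ has a kink at $t$. Its mixing distribution then has an atom at $t$, so (5) forces $E|m-d-t|=E|Y^0-t|$. The convex function $s\mapsto E|m-d-s|$ thus touches $s\mapsto E|Y^0-s|$ from below at $t$. The latter function is differentiable, because $Y^0$ has no atoms. The former is therefore differentiable at $t$, which means that $P_1(m-d=t)=0$. There are only countably many kinks, so $\psi'(m-d)$ exists almost surely.

Now apply (5) to $d,e\in\mathcal D^*$ and to their midpoint. It shows that $\psi$ is almost surely affine between $m-d$ and $m-e$. Hence $\psi'(m-d)=\psi'(m-e)$ almost surely. Fix $d_0\in\mathcal D^*$, put $w_\psi=\psi'_+(m-d_0)$, and define

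$$G_N(d,\psi)=\sqrt N\big\{(\mathbb P_0-P_0)\psi-(\mathbb P_1-P_1)\psi(m-d)-\mathbb P_1(w_\psi\varepsilon)\big\}.$$

The $w_\psi$ are uniformly bounded monotone functions of $m-d_0$, so the class $\{w_\psi\varepsilon\}$ is also Donsker. On $\mathcal D^*\times\Psi^*$, the three indexing functions are $L^2$-continuous in $(d,\psi)$ and affine in each argument. Thus $G_N$ converges weakly in the supremum norm to a version of $G$ whose paths are continuous and affine in each argument. By Sion's theorem,

$$G^*:=\max_d\min_\psi G=\min_\psi\max_dG.\tag{6}$$

Let $\hat\Lambda(d,\psi)=\ell(d)-\mathbb P_1\psi(\bar Y-\bar d)+\mathbb P_0\psi$. It has a saddle point $(\hat d,\hat\psi)$ with value $\tilde U$, and we may take $\hat d\in\mathcal S$. Lemma 4 and the uniform law of large numbers give $\sup|\hat\Lambda-\Lambda|=o_P(1)$. By compactness, the distance from $(\hat d,\hat\psi)$ to $\mathcal D^*\times\Psi^*$ is $o_P(1)$.

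**Step 2: convergence of derivatives.** Let $(d_N,\psi_N)\in\mathcal C_B\times\Gamma\Psi$ be within distance $o_P(1)$ of $(d_N^*,\psi_N^*)\in\mathcal D^*\times\Psi^*$, where all four may be random. We claim that, if $b\to0$,

$$\mathbb P_1\big\{(\psi_N)_b'(\bar m-\bar d_N)-w_{\psi_N^*}\big\}^2=o_P(1).\tag{7}$$

Take $(d,\psi)\in\mathcal D^*\times\Psi^*$ and $s\in(0,1)$. Let $r^-$ and $r^+$ be the smaller and larger of $m-d$ and $m-d_0$. Let $\Omega_s$ be the slope of $\psi$ over $[r^++s,r^++2s]$ minus its slope over $[r^--2s,r^--s]$.

Suppose that a differentiable convex function $\varphi$ is within $s^2$ of $\psi$ on $[-M-B-2,M+2]$, and that $|x-(m-d)|\le s$. Comparing slopes gives

$$|\varphi'(x)-w_\psi|\le\Omega_s+2s .$$

The mean $P_1\Omega_s$ is continuous in $(d,\psi)$. By Step 1 it decreases to zero as $s\downarrow0$, and by Dini's theorem it does so uniformly. For fixed $s$, $\mathbb P_1\Omega_s-P_1\Omega_s$ tends to zero uniformly in probability.

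By Lemma 4 and the uniform law of large numbers, $|\bar m-\bar d_N-(m-d_N^*)|\le s$ for all but a fraction $o_P(1)$ of the treated subjects. All slopes are bounded by $\Gamma$. Letting $N\to\infty$ and then $s\downarrow0$ proves (7).

**Step 3: an upper bound.** Fix $\psi\in\Psi^*$. Let $\mathcal S_N$ be the set of curves in $\mathcal S$ within distance $\epsilon_N$ of $\mathcal D^*$. Choose deterministic $\epsilon_N\downarrow0$ so slowly that $\hat d\in\mathcal S_N$ with high probability. The set $\mathcal S_N$ is convex and depends only on the engagement values.

Let $e$ maximize $\ell(d)-\mathbb P_1\psi_\omega(\bar m-\bar d)$ over $\mathcal S_N$, and put $w=\psi'_\omega(\bar m-\bar e)$. Then $w$ is constant on blocks and depends only on the engagement values. First-order optimality gives

$$\ell(\hat d-e)+\mathbb P_1\{w(\hat d-e)\}\le0 .$$

Bound $\psi_\omega$ below by its tangent at $\bar m-\bar e$, and then use this inequality and (2). We obtain

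$$\tilde U\le\hat\Lambda(\hat d,\psi_\omega)\le\ell(e)-\mathbb P_1\psi(m-e)-\mathbb P_1(w\varepsilon)+\mathbb P_0\psi_\omega .$$

Since $\Lambda(e,\psi)\le U$, Lemma 2(a) gives

$$\tilde U-U\le\Gamma K\omega^{1+\alpha}+(\mathbb P_0-P_0)\psi_\omega-(\mathbb P_1-P_1)\psi(m-e)-\mathbb P_1(w\varepsilon).$$

The first term is $o(N^{-1/2})$ by (4). By asymptotic equicontinuity, replacing $\psi_\omega$ by $\psi$, and $e$ by a nearest point of $\mathcal D^*$, costs $o_P(N^{-1/2})$. By (7) and the conditional Chebyshev inequality, so does replacing $w$ by $w_\psi$. Hence

$$\sqrt N(\tilde U-U)\le\sup_{d\in\mathcal D^*}G_N(d,\psi)+o_P(1).\tag{8}$$

**Step 4: a lower bound.** Fix $d\in\mathcal D^*$, and put $r=m-d$ and $b=2\sigma\sqrt{\log N/k}$. Each point of $\mathcal A$, and each component of its complement, either has probability zero or contains of order $N$ subjects. With high probability, then, no short block contains a subject, and a union bound gives $\max|\bar\varepsilon|\le b$.

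Lemma 2(b) and Jensen's inequality now give

$$\mathbb P_1\hat\psi(\bar r+\bar\varepsilon)\le\mathbb P_1\hat\psi_b(r)+\mathbb P_1\{\hat\psi_b'(\bar r)\varepsilon\}.$$

We also have $\tilde U\ge\hat\Lambda(d,\hat\psi)$ and $P_1\hat\psi_b(r)\le P_0\hat\psi_b$. Therefore

$$\tilde U-U\ge-\Gamma Kb^{1+\alpha}+(\mathbb P_0-P_0)\hat\psi-(\mathbb P_1-P_1)\hat\psi_b(r)-\mathbb P_1\{\hat\psi_b'(\bar r)\varepsilon\}.$$

The first term is $o(N^{-1/2})$ by (4). Let $\psi^*$ be a point of $\Psi^*$ nearest to $\hat\psi$. Equicontinuity lets us replace $\hat\psi$ and $\hat\psi_b$ by $\psi^*$ in the next two terms.

For the last term, condition on the engagement values. Consider all vectors $q(\bar r)$ and $q(m-d_0)$, with $q$ nondecreasing and $|q|\le\Gamma$. This set has $L^2(\mathbb P_1)$ entropy $O(1/\epsilon)$, and the process $f\mapsto\sqrt{N_1}\,\mathbb P_1(f\varepsilon)$ is sub-Gaussian for that metric. By Dudley's inequality, its expected oscillation over pairs at distance at most $\theta$ is $O(\sqrt\theta)$. Together with (7), this lets us replace $\hat\psi'_b(\bar r)$ by $w_{\psi^*}$ at a cost of $o_P(N^{-1/2})$. Hence

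$$\sqrt N(\tilde U-U)\ge\inf_{\psi\in\Psi^*}G_N(d,\psi)-o_P(1).\tag{9}$$

**Step 5: conclusion.** Apply (9) on a finite subset $\mathcal D'$ of $\mathcal D^*$, and (8) on a finite subset $\Psi'$ of $\Psi^*$. The resulting lower and upper bounds converge in distribution to $\max_{\mathcal D'}\min_{\Psi^*}G$ and $\min_{\Psi'}\max_{\mathcal D^*}G$. Let the subsets increase to dense sets. By continuity and (6), both limits tend to $G^*$. ∎

### 4.4 Asymptotic normality and confidence bands

The first corollary is immediate from Theorem 1(b).

**Corollary 1.** *Under the conditions of Theorem 1(b), suppose that $f_{d,\psi}$ and $\psi(Y^0)$ are almost surely the same for all $(d,\psi)\in\mathcal D^*\times\Psi^*$. Then $\sqrt N(\hat U-U)$ is asymptotically normal with mean zero and variance*

$$\frac{\operatorname{Var}\{\psi(m-d)+\psi'(m-d)\varepsilon\}}{p}+\frac{\operatorname{Var}\psi(Y^0)}{1-p}.\tag{10}$$

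**Corollary 2.** *Suppose that $h$ is specified and satisfies the inequality in Assumption 6. Restrict $\mathcal C$ to curves with this $h$, and replace $P(A=1)$ by $Eh(A)$ in Assumption 3. Then Theorem 1 still holds.*

*Proof.* The restricted set is a convex cone that is closed under pointwise limits. Inequality (1) holds, as does its sample form with $\mathbb P_1h$ in the definition of $\hat\eta$. Take $\mathcal S=\mathcal C_B$ and multiply $\omega$ by $1+B$. Then $m-d$ varies by at most $\omega$ on each block, so (2) holds. The rest of the proof is unchanged. ∎

If in addition $\gamma_1=\gamma_2=\gamma$ and $\ell(d)=d(a)$, then $\hat U$ is within $O_P(N^{-2/3})$ of the unadjusted estimator $\hat c\,\hat\delta$ of [1]. Here $\hat c$ is the sample version of

$$c=\frac{\gamma+(1-\gamma)h(a)}{\gamma+(1-\gamma)Eh(A)}.$$

The identity $\hat c\,\hat\delta-\Delta(a)=\hat c\,(\hat\delta-\mathbb P_1\Delta)$ shows that the limiting variance is

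$$c^2\left[\frac{\operatorname{Var}\{Y^1-\Delta(A)\}}{p}+\frac{\operatorname{Var}Y^0}{1-p}\right],$$

which is (10) with $\psi(x)=-cx$. The preprint version of [1] treats $\hat c$ and $\hat\delta$ as asymptotically uncorrelated. It thereby omits the term $-2c^2\operatorname{Cov}\{Y^1,\Delta(A)\}/p$, which need not vanish.

**Corollary 3.** *Under Assumptions 1, 2 and 4 alone, for all sample sizes and all $k$,*

$$P\{\Delta\in\hat{\mathcal D}(\tau_k(x))\}\ge1-3e^{-x}.$$

*The envelope of this set is thus a simultaneous confidence band on $[0,1]$. Over $\mathcal P$, with $x$ fixed and $k$ as in Theorem 1(a),*

$$\sup\{\ell(d):d\in\hat{\mathcal D}(\tau_k(x))\}\le U+O_P(\rho_N).$$

*Proof.* Coverage is Lemma 5. By Lemmas 5 and 7, the set lies in $\mathcal C_B$ with high probability. Lemma 6 then bounds $\ell$ on it by $U+\Gamma_0\tau_k(x)+O_P(\rho_N)$. ∎

Knowledge of $\alpha$ and $\beta$ can be avoided. Intersect these sets over $k=1,2,4,\dots\le N$, with $x$ replaced by $x+\log(1+\log_2N)$. A union bound preserves coverage, and the same proof bounds the excess by $O_P(\rho_N+\sqrt{\log\log N/N})$.

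## 5 Optimality of the rate

Write $[L(a),U(a)]=\{d(a):d\in\mathcal D\}$ for the identified interval for $\Delta(a)$, and put

$$\rho_N^-=\max\left\{N^{-1/2},\;N^{-(1+\alpha)\beta/(2\beta+1)}(\log N)^{-(1+\alpha)}\right\}.$$

**Theorem 2.** *Let $\gamma_1<1$ and $a\in\mathcal A\setminus\{0\}$. For every $\alpha\in[0,1]$ and $\beta\in(0,1]$, there are constants defining $\mathcal P$, and a constant $c_*>0$, such that all estimators $\check L,\check U$ satisfy*

$$\liminf_{N\to\infty}\ \sup_{\mathcal P}\ P\big\{|\check L-L(a)|+|\check U-U(a)|\ge c_*\rho_N^-\big\}\ge1/4 .$$

*On this class, uniform $\sqrt N$-consistency is therefore possible if and only if $\alpha\beta\ge1/2$.*

The proof uses the moment matching method of Lepski, Nemirovski and Spokoiny [9]. We need the following consequence of [10, Lemma 1] and Bernstein's theorem on polynomial approximation of $|x|$. There is $c_0>0$ such that, for every positive even $D$, two laws $\nu_0,\nu_1$ on $[-1,1]$ have the same first $D$ moments and satisfy $\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\ge c_0/D$.

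*Proof.* **A reference trial.** Let $A=1$ with probability $1/2$. Otherwise, let $A$ be the increasing affine image of $X\sim\text{Uniform}(-1/2,1/2)$ onto $(a,1)$, or onto $(0,1)$ if $a=1$. Take $\eta=1/2$.

Put $r=1$ on $\{A=1\}$ and $r=X$ otherwise. Let $m=c+r$, extended as a constant to the left of the support, and let $\varepsilon$ be standard normal. Let $Y^0$ have the law of $rQ$, where $Q$ is an independent Rayleigh variable with mean one. The variable $Q$ is sub-Gaussian, has a bounded density that is positive on $(0,\infty)$, and satisfies $E(1/Q)<\infty$. Hence $Y^0$ is sub-Gaussian with a bounded density, and $\delta=c$.

Define a curve by

$$d^\dagger=\delta-\tfrac14\ \text{on }(0,1),\qquad d^\dagger(1)=\delta+\tfrac14,\qquad d^\dagger(0)=\gamma_1d^\dagger(1).$$

Fix $c$ so large that $d^\dagger\in\mathcal C$ whenever $|\delta-c|\le1$. The variable $m-d^\dagger$ equals $X+1/4$ or $3/4$, so convexity gives

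$$E|m-d^\dagger-t|\le E|r-t|\le E|rQ-t|.$$

The second inequality is strict for $t\ne0$. At $t=0$ the first reads $17/32<20/32$. The total gap is thus bounded below on compact intervals. As in Lemma 1, equality of means takes care of $t\notin I$. By Proposition 1, this observed law arises from a member of $\mathcal P$ with $\Delta=d^\dagger$, for suitable constants.

The same argument verifies Assumptions 2 and 5, with a common $\kappa$, after any sufficiently small perturbation of $m$ in the supremum norm and of $P_0$ in the Wasserstein distance $W_1$.

**The parametric term.** Let $d^\flat=\delta$ on $(0,1]$ and $d^\flat(0)=\gamma_1\delta$. In the reference trial, $d^\flat\in\mathcal D$. By monotonicity, $L(1)=c$, and $U(a)=c$ if $a<1$. Replacing $c$ by $c+N^{-1/2}$ changes the law of the data by Kullback–Leibler divergence at most $1/2$. Pinsker's inequality and the two-point argument prove the theorem when $\alpha\beta\ge1/2$.

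**Rough alternatives.** Now let $\alpha\beta<1/2$. Let $D$ be the least even integer exceeding $\log N$, and put

$$u=N^{-\beta/(2\beta+1)},\qquad b=c_1u/D,\qquad q=c_2b^\alpha,\qquad g=c_0qu/(2D).$$

We choose $c_2$ small, and then $c_1$ small. Note that $g\asymp\rho_N^-$.

Divide $[-q,q]$ into $J=\lceil2qu^{-1/\beta}\rceil$ equal cells. The number $J$ grows polynomially in $N$. Let $\phi_j$ be the tent function of height one on cell $j$. For $\theta\in[-1,1]^J$, let $r_\theta=1$ on $\{A=1\}$, and otherwise let

$$r_\theta=\operatorname{sgn}(X)(|X|-q)_++u\sum_j\theta_j\phi_j(X).$$

Set $m=c+r_\theta$. The cells have width of order $u^{1/\beta}$, so Assumption 6 holds uniformly in $\theta$ and $N$.

Under prior $i\in\{0,1\}$, the $\theta_j$ are independent draws from $\nu_i$. Let $R_i$ have the law of $r_\theta$ averaged over this prior. The cells have total probability $q$. Given that a subject falls in them, $r_\theta$ is $u$ times the product of a uniform variable on $(0,1)$ and a randomly chosen coordinate of $\theta$. An empirical law of $J$ points in $[-1,1]$ has expected $W_1$ error $O(J^{-1/2})$. Therefore

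$$E|R_1|-E|R_0|\ge g,\qquad W_1(r_\theta,R_i)=O_P(qu/\sqrt J)=o_P(g)\ \text{ under prior }i.\tag{11}$$

Under both priors, let $Y^0$ have the law of $(R_0+bW)Q$. Here $W$ is uniform on $[-1,1]$, and the three variables are independent. Then $Y^0$ is uniformly sub-Gaussian and dominates $R_0$ in the convex order. For small $c_1$,

$$E|Y^0|-E|R_0|\le b\,P(|R_0|\le b)\le b(q+b)\le bq(1+1/c_2)\le g/2.\tag{12}$$

The cells contribute to $P_0$ a component of mass $q$ with conditional density $O(1/b)$. The remainder of $P_0$ has a bounded density. For $x\le1$, it follows that

$$P(|Y^0-t|\le x)\le Cx+q\min(1,Cx/b)\le C'x^\alpha ,$$

so Assumption 7 holds. The perturbation of the reference trial has size $O(q+u+b)$. For small $c_2$ and large $N$, all these observed laws therefore arise from members of $\mathcal P$.

**Separation.** Since $ER_0=ER_1$, (11) gives $\delta=c+o_P(g)$ under either prior. Under prior 0, it also gives $v(d^\flat)=o_P(g)$. By Lemma 1,

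$$U(a)\ge c-o_P(g),\qquad L(1)\le c+o_P(g).$$

Under prior 1, (11) and (12) show that, uniformly over $d\in\mathcal D$,

$$P_1|d-\delta|\ge E|m-\delta|-E|m-d|\ge E|m-\delta|-E|Y^0|\ge g/2-o_P(g).$$

The function $d-\delta$ has mean zero, so its positive and negative parts each have mean at least $g/4-o_P(g)$. By monotonicity, $L(1)\ge c+g/4-o_P(g)$, and $U(a)\le c-g/4+o_P(g)$ if $a<1$.

**Indistinguishability.** The control outcomes and the engagement values have the same laws under both priors. Given the engagement values, the data on $\theta_j$ reduce to an independent $\mathcal N(\lambda_j\theta_j,1)$ variable, where $\lambda_j^2$ is at most $u^2$ times the number of subjects in cell $j$. That number has mean at most $Nu^{1/\beta}/2=u^{-2}/2$. By Chernoff's bound, all $\lambda_j\le1$ with probability tending to one.

Relative to $\mathcal N(0,1)$, the law $\mathcal N(\lambda\theta,1)$ has density $\sum_s(\lambda\theta)^s\mathrm{He}_s/s!$. The Hermite polynomials $\mathrm{He}_s$ are orthogonal, with squared norms $s!$. Moment matching and the Cauchy–Schwarz inequality bound the total variation distance in one cell by $(\sum_{s>D}1/s!)^{1/2}\le(D!)^{-1/2}$.

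Since $J(D!)^{-1/2}\to0$, the total variation distance between the two mixtures tends to zero. An estimator with error below $g/10$ with probability at least $3/4$ throughout $\mathcal P$ would yield a test between them with total error at most $1/2+o(1)$. This is impossible. ∎

## 6 An example

Let $A=1$ with probability $1/2$, and let $A$ be uniform on $(0,1)$ otherwise. Let $Y^0\sim\mathcal N(0,s^2)$ be independent of $A$, and let $Y^1=Y^0+\delta$ with $\delta>0$. Take $[\gamma_1,\gamma_2]=[0,1]$, $p=1/2$ and $\ell(d)=d(1)$. Write $c=E|Y^0|=s\sqrt{2/\pi}$.

Every $d\in\mathcal D$ satisfies $d(1)\le2\delta$ by (1). Convex domination also gives $\{d(1)-\delta\}/2\le E(d-\delta)_+\le c/2$. The curve that equals $\delta-\min(\delta,c)$ on $[0,1)$ and $\delta+\min(\delta,c)$ at one belongs to $\mathcal D$. Hence

$$[L(1),U(1)]=[\delta,\ \delta+\min(\delta,c)].$$

With $h(a)=a$, the interval in [1] is $[\delta,4\delta/3]$. When $c>\delta/3$, that interval excludes values attained by other monotone shapes. When $c<\delta/3$, it includes values that no shape attains. In the latter case the sharp interval is shorter even though it leaves $h$ unspecified.

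For the two-valued extremal curve, the convex order inequality is strict at every finite $t\ne0$. By (5), each multiplier is therefore linear on both half-lines. The first-order conditions in $d$ give slope $-2$ on the left. The slope on the right depends on which constraint binds.

- If $c<\delta$, the right slope is $0$, and $\psi(m-d)=2c\,1(A=1)$ for every extremal $d$. Corollary 1 gives the limit $\mathcal N(0,8s^2)$.
- If $c>\delta$, the right slope is $-2$, and the limit is $\mathcal N(0,16s^2+8\delta^2)$.
- If $c=\delta$, every right slope in $[-2,0]$ is allowed. The limit is the minimum of two distinct centered normal variables, and it has negative mean.

The last case shows that the conclusion of Theorem 1(b) cannot be replaced by a centered normal limit in general.

## 7 Discussion

Inference under the $\gamma$-principle does not require a choice of $h$. When the control outcome has a bounded density, half a derivative of the observed regression is enough to retain the $\sqrt N$ rate of [1] for the sharp bounds, and less is not enough.

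Several questions remain open. The upper and lower rates differ by $(\log N)^{1+\alpha}$ when $\alpha\beta<1/2$. Assumption 3 excludes the case in which $\gamma_1=0$ and nobody engages fully. The finite-sample band needs a known bound $\sigma$, and its constants are conservative. Unlike [1], we have not adjusted for baseline covariates, which here could narrow the identified set as well as reduce variance.

For a binary post-randomization variable, the convex order restriction reduces to the trimming bounds of Horowitz and Manski [11] and Lee [12]. Flores and Flores-Lagunes [13] bound local effects in that setting without the exclusion restriction. Hazlett, McMurry and Shinkre [14] combine trimming with restrictions on the effect among nonresponders, which is the closest binary analogue of our model. Semenova, Khandamiryan and Korobka [15] obtain efficient estimators of sharp bounds for discrete principal strata with covariates.

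Two general approaches are also close. D'Haultfœuille, Gaillac and Maurel [4], building on Cross and Manski [16], develop inference under a convex order restriction for the coefficients of a partially linear model. Here the curve is infinite-dimensional, and the restriction contains an estimated regression. Ji, Lei and Spector [17] use duality to obtain asymptotic confidence bounds that remain valid when nuisance estimates are poor, and Corollary 3 shares that aim. Their framework allows finitely many moment restrictions at each covariate value, whereas monotonicity in continuous engagement imposes a continuum of them.

The max–min form of our limit is familiar from Shapiro's analysis of stochastic programs [18]. The exponent in $\rho_N$ is the one that Audibert and Tsybakov [19] found for classification under a margin condition on the regression function. We need no margin condition on the regression or on the extremal curves, because convex domination lets the distribution of the control outcome play that role.
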